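\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{setting}[theorem]{Setting}
\tcbset{statement/.style={colback=white!95!gray,colframe=black,boxrule=0.5pt,sharp corners,enhanced,breakable}}
\tcolorboxenvironment{theorem}{statement}
\tcolorboxenvironment{prop}{statement}
\tcolorboxenvironment{lemma}{statement}
\tcolorboxenvironment{setting}{statement}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fd}{\mathfrak{d}}
\allowdisplaybreaks

\title{A short proof of uniform a priori bounds\\ and error estimates for the Adam optimizer}
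\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{adaptive moment estimation (Adam)} optimizer of Kingma \& Ba (2014) is a standard tool for training neural networks. For a class of strongly convex \emph{stochastic optimization problems (SOPs)}, Dereich, Do, and Jentzen (2026) proved that Adam stays bounded and estimated its $L^p$-error in terms of the learning rate $\gamma_n$, the mini-batch size $M$, and the second moment parameter $\beta_2$. Their proof combines a long a priori estimate with the theory of the Adam vector field from two earlier articles. We give a short proof of the whole theorem that uses only textbook inequalities. The main step exploits that the second moment process can only decrease slowly and therefore has small total variation. The proof yields slightly more than was known: the error is at most a constant times $(1-\beta_2)M^{-1}+\sqrt{\gamma_n}$ for every $M$, with one constant for all admissible moment parameters.
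\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Most neural networks are trained with some variant of \emph{stochastic gradient descent (SGD)}, and very often this variant is the Adam optimizer of Kingma \& Ba \cite{KB}. Adam moves along a running average of stochastic gradients and divides each coordinate by the root of a running average of their squares. Numerator and denominator depend on the same data. This creates a bias, so that Adam can miss the minimizer even of a quadratic \emph{stochastic optimization problem (SOP)} \cite[Theorem~1.1]{DDJW}.

For strongly convex SOPs the error of Adam, including this bias, was estimated in \cite{DDJW}, building on \cite{DJ24}, under the hypothesis that the iterates remain bounded. Dereich, Do, and Jentzen \cite{DDJ} verified this hypothesis for a large class of SOPs and so obtained an unconditional error estimate \cite[Theorem~1.1]{DDJ}. The purpose of this article is to prove that theorem from scratch in a few pages. Both the a priori bound and the convergence rates are proved here, and no result of \cite{DDJ,DDJW,DJ24} is used.

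\subsection{Main result: Unconditional error analysis for Adam with uniform constants}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product, and $\|Y\|_{L^s}=(\E[\|Y\|^s])^{1/s}$. Products, quotients, powers, absolute values, and inequalities of vectors are meant coordinatewise, with scalars read as constant vectors.

\begin{theorem}\label{thm:main}
Let $d,\fd\in\N$, $\varepsilon,p,s\in(0,\infty)$, $q,r\in(0,1/2)$, $\xi\in\R^d$, let $U\subseteq\R^\fd$ be compact and convex, and let $X_{n,j}$, $(n,j)\in\N^2$, be i.i.d.\ $U$-valued random variables. Let $\LL\in C^2(\R^d\times\R^\fd,\R)$ be such that for every $x\in U$ the function $\theta\mapsto\LL(\theta,x)-q\|\theta\|^2$ is convex and for all $\theta\in\R^d$, $x\in U$ we have
\begin{equation}\label{eq:loss}
\textstyle\sum_{i=1}^d\bigl(\|(\nabla_{\theta_i}\nabla_\theta\LL)(\theta,x)\|+(1+\|\theta\|)^{-r}\|(\nabla_{\theta_i}\nabla_x\LL)(\theta,x)\|\bigr)\le p.
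\end{equation}
Let $\vartheta\in\R^d$ minimize $\theta\mapsto\E[\LL(\theta,X_{1,1})]$, and let $(\gamma_n)_{n\in\N}\subseteq(0,\infty)$ be non-increasing with
\begin{equation}\label{eq:gamma}
\lim_{n\to\infty}\gamma_n=0\qquad\text{and}\qquad\lim_{n\to\infty}\gamma_n^{-2}(\gamma_n-\gamma_{n+1})=0.
\end{equation}
Then there exists $\fc\in(0,\infty)$ such that for all $M\in\N$ and $\beta_1,\beta_2\in[0,1)$ with $\beta_1^2+q\le\beta_2$ the process given by $\Theta_0=\xi$, $m_0=v_0=0$, $g_n=\frac1M\sum_{j=1}^M(\nabla_\theta\LL)(\Theta_{n-1},X_{n,j})$, and
\begin{equation}\label{eq:adam}
\begin{gathered}
m_n=\beta_1m_{n-1}+(1-\beta_1)g_n,\qquad v_n=\beta_2v_{n-1}+(1-\beta_2)g_n^2,\\
\Theta_n=\Theta_{n-1}-\gamma_n\,\frac{m_n/(1-\beta_1^n)}{\varepsilon+\sqrt{v_n/(1-\beta_2^n)}}
\end{gathered}
\end{equation}
satisfies for all $n\in\N$ that $\|\Theta_n\|\le\fc$ and
\begin{equation}\label{eq:main}
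\|\Theta_n-\vartheta\|_{L^s}\le\fc\,M^{-1}(1-\beta_2)+\fc\sqrt{\gamma_n}.
\end{equation}
\end{theorem}

Theorem~\ref{thm:main} contains \cite[Theorem~1.1]{DDJ}, where $\Theta_n$, $m_n$, $v_n$ are called $\Theta^{0,M,\beta}_n$, $\Theta^{1,M,\beta}_n$, $\Theta^{2,M,\beta}_n$. That result has the same hypotheses on the loss and the data. It assumes $\beta_1\ge q$ and $\limsup_{n\to\infty}(\gamma_n^{-2}(\gamma_n-\gamma_{n+1})+\sum_{k\ge n}\gamma_k^p)=0$, which implies \eqref{eq:gamma}, and it asserts that
\begin{equation}\label{eq:source}
\|\Theta_n-\vartheta\|_{L^p}\le\fc_0M^{-1}\bigl(1-\beta_2\mathbf 1_{[\fc_0,\infty)}(M)\bigr)+\fc_{(\beta_1,\beta_2)}\sqrt{\gamma_n}
\end{equation}
for suitable constants $\fc_0$ and $\fc_{(\beta_1,\beta_2)}$. To get \eqref{eq:source} from \eqref{eq:main}, take $s=p$ and $\fc_0=\fc_{(\beta_1,\beta_2)}=\fc$. Beyond \eqref{eq:source}, the bound \eqref{eq:main} has the factor $1-\beta_2$ also for small $M$, its second constant does not depend on $(\beta_1,\beta_2)$, and no power of the learning rates has to be summable.

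We deduce Theorem~\ref{thm:main} from Proposition~\ref{prop:bound} and Theorem~\ref{thm:general} below. These allow bounded random initial values, as does \cite[Theorem~3.1]{DDJ}, and they need strong convexity only of the expected loss.

\subsection{Main ideas and comparison with the earlier proof}

The proof of \eqref{eq:source} in \cite{DDJ} has three layers. The first is the a priori bound \cite[Proposition~2.3 and Corollary~2.7]{DDJ}. The second is the conditional error analysis in \cite[Section~2]{DDJW}, which takes more than 25 pages and involves the zeros of the Adam vector field for large $M$. The third is the article \cite{DJ24}, which treats Adam as a delay equation on a sequence space and compares it with the flow of that vector field. We know of no other proof. The proof below replaces the three layers by the following steps, in which $u_n=\sqrt{v_n/(1-\beta_2^n)}$.

\begin{enumerate}[label=(\Roman*)]
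\item Expanding one square shows that an energy contracts up to a noise term (Lemma~\ref{lem:energy}). Read pathwise, this inequality gives the a priori bound (Proposition~\ref{prop:bound}). Read in $L^s$, it shows that $g_n$, $m_n$, and $u_n$ are eventually of size $M^{-1/2}$ (Lemma~\ref{lem:moments}).
\item For large $n$, one step can lower $u_n$ only by a fraction of order $1-\beta_2$. Upward jumps may be much larger, but over time they are balanced by the downward moves. With H\"older's inequality this shows that $|u_n-u_{n-1}|\,|m_n|$ is on average of size $(1-\beta_2)M^{-1}$ (Lemma~\ref{lem:variation}). No lower bound on $u_n$ is needed, although the square root is singular at zero.
\item After a shift that removes the momentum, Adam is SGD with predictable step sizes, perturbed by the term estimated in (II). One linear recursion then gives all moments of the error (Theorem~\ref{thm:general}).
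\end{enumerate}

The earlier articles also contain results that \eqref{eq:source} does not need and that we do not reprove. These include the description of the limit of Adam in \cite{DJ24} and the a priori bounds in \cite[Section~2]{DDJ} with explicit constants and for gradients that are only locally Lipschitz continuous.

\subsection{Literature review}

Several ingredients of the proof are known. Up to the value of one coefficient, the energy in (I) is the Lyapunov function of Barakat \& Bianchi \cite[Section~4]{BB20}. Its use for pathwise bounds, by an induction in which past iterates bound the step sizes from below, is taken from \cite[Proposition~2.3]{DDJ}. Section~\ref{sec:apriori} is thus a streamlined form of that argument. What changes is that we arrange for a contraction, which removes the case distinctions and can be used a second time for the rates. For earlier a priori bounds for quadratic SOPs we refer to \cite{DGJR}.

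The shift in (III) is a standard device for momentum methods; see, for example, \cite{GFJ}. Chen, Liu, Sun, and Hong \cite{CLSH} applied it to Adam-type methods and identified the variation of the step sizes as the resulting error term. For AMSGrad \cite{RKK} this variation telescopes by monotonicity. The telescoping in (II) is related to that of D\'efossez, Bottou, Bach, and Usunier \cite{DBBU}, who sum increments of the logarithm of the second moment process. We use its fourth root and interpolate. To the best of our knowledge this way of obtaining the rate $(1-\beta_2)M^{-1}$ is new. Lemma~\ref{lem:weights} is a routine estimate of the kind that goes back to Chung \cite{Chung}.

For RMSprop, that is, without momentum, Dereich \& Jentzen \cite{DJ26} recently bounded the expected objective value of the stopped process by terms of order $\gamma_n$ and $(1-\beta_2)^2$ and a decaying initial term. They use inverse moments of $v_n$ under a non-degeneracy assumption on the stochastic gradients. Their constants are uniform in $\beta_2$ and also in $\varepsilon$, whereas ours depend on $\varepsilon$. For other types of convergence results for Adam we refer, for instance, to \cite{BB21,DBBU,ZCSSL} and to the survey in \cite[Section~1.3]{DDJW}.

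\subsection{Structure of this article}

Section~\ref{sec:apriori} fixes the setting and proves the energy inequality and the a priori bound. Section~\ref{sec:rates} proves the convergence rates and ends with the proof of Theorem~\ref{thm:main}.

\section{A priori bounds for strongly convex stochastic optimization problems (SOPs)}\label{sec:apriori}

The main result of this section is the a priori bound in Proposition~\ref{prop:bound}. We derive it from the energy inequality in Lemma~\ref{lem:energy}. All estimates in this section hold for every realization of the data.

\subsection{Mathematical description of Adam}

\begin{setting}\label{setting}
Let $d\in\N$, $\varepsilon,\kappa,K\in(0,\infty)$, $q\in(0,1)$, $r\in[0,1/2)$, $\vartheta\in\R^d$, and let $(\gamma_n)_{n\in\N}\subseteq(0,\infty)$ be non-increasing and satisfy \eqref{eq:gamma}. Let $f\in C^1(\R^d,[0,\infty))$ be such that $f(\vartheta)=0$, $\nabla f$ is $K$-Lipschitz, and $f-\frac\kappa2\|\cdot\|^2$ is convex. Let $X_{n,j}$, $(n,j)\in\N^2$, be i.i.d.\ random variables in a measurable space $U$, and let $G\colon\R^d\times U\to\R^d$ be measurable and satisfy for all $\theta\in\R^d$, $x\in U$ that
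\begin{equation}\label{eq:noise}
\E[G(\theta,X_{1,1})]=\nabla f(\theta)\qquad\text{and}\qquad\|G(\theta,x)-\nabla f(\theta)\|\le K(1+\|\theta-\vartheta\|)^r.
\end{equation}
Let $M\in\N$, let $\alpha,\beta\in[0,1)$ satisfy $\alpha^2+q\le\beta$, and let $\Theta_0$ be a random vector, independent of $(X_{n,j})_{(n,j)\in\N^2}$, with $\|\Theta_0-\vartheta\|\le K$. Let $m_n,v_n,\Theta_n$ be given by \eqref{eq:adam} with $(\beta_1,\beta_2)=(\alpha,\beta)$, $m_0=v_0=0$, and $g_n=\frac1M\sum_{j=1}^MG(\Theta_{n-1},X_{n,j})$.
\end{setting}

\noindent\textbf{Convention.} A \emph{constant} is a number in $(0,\infty)$ that depends only on $d,\varepsilon,\kappa,K,q,r,(\gamma_n)_{n\in\N}$ and, where one appears, on the exponent $s$. It never depends on $M$, $\alpha$, $\beta$, the time index, or the realization. The letters $c$ and $C$ denote constants that may change from line to line.

\medskip

We use the following standard consequences of the assumptions on $f$. For all $\theta,h\in\R^d$,
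\begin{gather}
\tfrac\kappa2\|\theta-\vartheta\|^2\le f(\theta)\le\tfrac K2\|\theta-\vartheta\|^2,\qquad 2\kappa f(\theta)\le\|\nabla f(\theta)\|^2\le2Kf(\theta),\label{eq:f}\\
f(\theta+h)\le f(\theta)+\langle\nabla f(\theta),h\rangle+\tfrac K2\|h\|^2.\label{eq:descent}
\end{gather}
For $n\in\N$ we put
\begin{equation}\label{eq:notation}
e_n=g_n-\nabla f(\Theta_{n-1}),\qquad u_n=\sqrt{\frac{v_n}{1-\beta^n}},\qquad a_n=\frac{\gamma_n}{(1-\alpha^n)(\varepsilon+u_n)},\qquad b_n=\frac{1-\beta}{1-\beta^n}.
\end{equation}
Then $\Theta_n=\Theta_{n-1}-a_nm_n$. From $1-\alpha^2\ge q$ we get $1-\alpha\ge q/2$, and hence $a_n\le2\gamma_n/(q\varepsilon)$. For $t\in[0,1)$ the weights $w^t_{n,k}=t^{n-k}/\sum_{j=0}^{n-1}t^j$, $1\le k\le n$, are non-decreasing in $k$ and sum to $1$ (here $0^0=1$), and
\begin{equation}\label{eq:averages}
\textstyle m_n=(1-\alpha^n)\sum_{k=1}^nw^\alpha_{n,k}\,g_k,\qquad u_n^2=\sum_{k=1}^nw^\beta_{n,k}\,g_k^2.
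\end{equation}
Finally, for $n\ge2$ we have $b_n\in(0,1)$,
\begin{equation}\label{eq:u}
u_n^2=(1-b_n)u_{n-1}^2+b_ng_n^2,\qquad\text{and}\qquad b_n=1-\beta+\frac{\beta^n}{\sum_{j=0}^{n-1}\beta^j}\le1-\beta+\frac1n.
\end{equation}

\subsection{An energy inequality for Adam}

\begin{lemma}\label{lem:energy}
Assume Setting~\ref{setting} and for every $n\in\N$ let
\begin{equation*}
T_n=\langle m_n,a_nm_n\rangle,\qquad H_n=f(\Theta_n)+\frac{1+\alpha}{4(1-\alpha)}\,T_n,\qquad \underline a_n=\min_{1\le i\le d}a_{n,i}.
\end{equation*}
Then there exist constants $c$, $C$, and $N_0\in\N$ such that for all $n>N_0$ it holds that $c\,\underline a_n\le1$ and
\begin{equation}\label{eq:energy}
H_n\le(1-c\,\underline a_n)H_{n-1}+C\gamma_n\|e_n\|^2.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
Choose a constant $N_0\ge1/q$ such that $Ka_n\le1/4$ for all $n>N_0$, and fix $n>N_0$. By \eqref{eq:u} we have $1-b_n\ge\beta-q\ge\alpha^2$ and thus $u_n\ge\alpha u_{n-1}$. Since $\gamma_n/(1-\alpha^n)$ is non-increasing in $n$, it follows that $\alpha a_n\le a_{n-1}$.

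Write $\langle x,y\rangle_a=\langle x,a_ny\rangle$ and $\|x\|_a^2=\langle x,x\rangle_a$. Squaring the identity $m_n-(1-\alpha)g_n=\alpha m_{n-1}$ gives
\begin{equation}\label{eq:square}
T_n-2(1-\alpha)\langle g_n,m_n\rangle_a+(1-\alpha)^2\|g_n\|_a^2=\alpha^2\|m_{n-1}\|_a^2\le\alpha T_{n-1}.
\end{equation}
We apply \eqref{eq:descent} with $h=-a_nm_n$, and then \eqref{eq:square} and $\langle e_n,m_n\rangle_a\le2\|e_n\|_a^2+\frac18T_n$. This yields
\begin{align*}
f(\Theta_n)-f(\Theta_{n-1})&\le-\langle g_n,m_n\rangle_a+\langle e_n,m_n\rangle_a+\tfrac18T_n\\
&\le\frac{\alpha T_{n-1}-T_n}{2(1-\alpha)}-\frac{1-\alpha}2\|g_n\|_a^2+2\|e_n\|_a^2+\tfrac14T_n.
\end{align*}
Note that $\frac{1+\alpha}{4(1-\alpha)}=\frac1{2(1-\alpha)}-\frac14=\frac\alpha{2(1-\alpha)}+\frac14$ and $\|g_n\|_a^2\ge\frac12\|\nabla f(\Theta_{n-1})\|_a^2-\|e_n\|_a^2$. Therefore
\begin{align*}
H_n&\le H_{n-1}-\tfrac14T_{n-1}-\tfrac{1-\alpha}4\|\nabla f(\Theta_{n-1})\|_a^2+3\|e_n\|_a^2\\
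&\le H_{n-1}-\underline a_n\bigl(KT_{n-1}+\tfrac{q\kappa}4f(\Theta_{n-1})\bigr)+C\gamma_n\|e_n\|^2,
\end{align*}
where the second line uses $K\underline a_n\le1/4$ and \eqref{eq:f}. As $\frac{1+\alpha}{4(1-\alpha)}\le\frac1q$, the claim holds with $c=q\min\{K,\kappa/4\}$.
\end{proof}

\subsection{Uniform a priori bounds for Adam}

\begin{prop}\label{prop:bound}
Assume Setting~\ref{setting} and let $H_n$ be as in Lemma~\ref{lem:energy}. Then there exist constants $c$ and $C$ such that for all $n\in\N$ it holds that
\begin{equation}\label{eq:bound}
H_n+\|\Theta_n-\vartheta\|+\|e_n\|+\|g_n\|+\|m_n\|\le C\qquad\text{and}\qquad c\gamma_n\le a_n\le C\gamma_n.
\end{equation}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:bound}]
Let $F_n=1+\max_{0\le k<n}f(\Theta_k)$. From \eqref{eq:noise}, \eqref{eq:f}, and \eqref{eq:averages} we obtain in turn
\begin{equation}\label{eq:crude}
\|e_n\|^2\le CF_n^r,\qquad\|g_n\|^2\le CF_n,\qquad\|m_n\|^2+\|u_n\|^2\le CF_n,\qquad a_n\ge c\gamma_nF_n^{-1/2}.
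\end{equation}
It therefore suffices to bound $H_n$ by a constant.

By \eqref{eq:crude} we have $\|\Theta_n-\Theta_{n-1}\|^2+T_n\le CF_n$. Hence $H_n\le CF_n$ by \eqref{eq:f}, and so $F_{n+1}\le CF_n$. Since $F_1\le C$, there is a constant $R_0\ge1$ that bounds $f(\Theta_0),H_1,\dots,H_{N_0}$.

Now let $R\ge R_0$ and $n>N_0$, and suppose that $H_1,\dots,H_{n-1}\le R$. Then $F_n\le2R$, and \eqref{eq:energy} and \eqref{eq:crude} give
\begin{equation*}
H_n\le R-\gamma_n\bigl(cR^{1/2}-CR^r\bigr)
\end{equation*}
with constants $c$ and $C$ that do not depend on $R$. Because $r<1/2$, there is a constant $R\ge R_0$ for which the bracket is non-negative. For this $R$ induction shows that $H_n\le R$ for all $n\in\N$.
\end{proof}

\section{Convergence rates for strongly convex SOPs}\label{sec:rates}

In this section we prove the error estimate in Theorem~\ref{thm:general} and deduce Theorem~\ref{thm:main}. We use the Azuma--Hoeffding inequality \cite{Azuma,Hoeffding}: if $Y_1,\dots,Y_n$ are real martingale differences and $y_1,\dots,y_n$ are positive numbers with $|Y_k|\le y_k$, then $\mathbb P(|\sum_kY_k|\ge t)\le2\exp(-t^2/(2\sum_ky_k^2))$ for all $t>0$. Integrating this tail bound gives, with $C$ depending only on $s\in[1,\infty)$,
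\begin{equation}\label{eq:azuma}
\textstyle\bigl\|\sum_{k=1}^nY_k\bigr\|_{L^s}\le C\bigl(\sum_{k=1}^ny_k^2\bigr)^{1/2}.
\end{equation}
We write $\cF_n$ for the $\sigma$-algebra generated by $\Theta_0$ and all $X_{k,j}$ with $k\le n$.

\subsection{Elementary estimates for the learning rates}

\begin{lemma}\label{lem:weights}
Assume Setting~\ref{setting}, let $\mu$ be a constant, and let $\lambda_{k,n}=\gamma_k\prod_{j=k+1}^n(1-\mu\gamma_j)$ for $k\le n$. Then there exist constants $C$ and $N\in\N$ with $N\ge N_0$ such that
\begin{enumerate}[label=(\roman*)]
\item\label{it:slow} for all $k\ge2$ it holds that $\gamma_{k-1}+k^{-1}\le C\gamma_k$ and $\gamma_{k-1}-\gamma_k\le C\gamma_k^2$,
\item\label{it:weights} for all $n>N$ it holds that $0<\lambda_{N,n}\le\dots\le\lambda_{n,n}=\gamma_n$ and $\sum_{k=N+1}^n\lambda_{k,n}(\gamma_k/\gamma_n)^4\le2/\mu$, and
\item\label{it:unroll} for all $n>N$ and all real numbers with $x_N\ge0$ and $x_k\le(1-\mu\gamma_k)x_{k-1}+\gamma_ky_k$, $N<k\le n$, it holds that $x_n\le(N/n)^2x_N+\sum_{k=N+1}^n\lambda_{k,n}y_k$.
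\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
By \eqref{eq:gamma} we have $\gamma_k/\gamma_{k-1}\to1$ and hence $\gamma_{k-1}/\gamma_k=1+o(\gamma_k)$. Thus $\gamma_k^{-1}-\gamma_{k-1}^{-1}\to0$, and summing gives $k\gamma_k\to\infty$. This proves \ref{it:slow}. It also allows us to choose $N\ge N_0$ such that for all $k>N$
\begin{equation}\label{eq:N}
0<1-\mu\gamma_k\le(1-1/k)^2\qquad\text{and}\qquad(1-\mu\gamma_k)(\gamma_{k-1}/\gamma_k)^4\le1-\mu\gamma_k/2.
\end{equation}
Iterating the recursion and using the first part of \eqref{eq:N} gives \ref{it:unroll}. The second part shows for $N<k\le n$ that $\lambda_{k-1,n}/\lambda_{k,n}=(1-\mu\gamma_k)\gamma_{k-1}/\gamma_k\le1$. With $P_k=\prod_{j=k+1}^n(1-\mu\gamma_j/2)$ it also shows that $\lambda_{k,n}(\gamma_k/\gamma_n)^4\le\gamma_kP_k=\frac2\mu(P_k-P_{k-1})$. Summing over $k$ proves \ref{it:weights}.
\end{proof}

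\subsection{Moment bounds for the stochastic gradients}

\begin{lemma}\label{lem:moments}
Assume Setting~\ref{setting} and let $s\in[1,\infty)$. Then there exists a constant $C$ such that for all $n\in\N$ it holds that
\begin{equation*}
\|g_n\|_{L^{s}}+\|m_n\|_{L^{s}}+\|u_n\|_{L^{s}}\le C(M^{-1}+\gamma_n)^{1/2}.
\end{equation*}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Conditionally on $\cF_{n-1}$, the vector $e_n$ is the mean of $M$ independent centered vectors. These are bounded by a constant, by \eqref{eq:noise} and \eqref{eq:bound}. Applying \eqref{eq:azuma} in each coordinate gives $\|e_n\|_{L^{2s}}^2\le CM^{-1}$.

By \eqref{eq:energy} and \eqref{eq:bound} there is a constant $\mu$ with $H_n\le(1-\mu\gamma_n)H_{n-1}+C\gamma_n\|e_n\|^2$ for $n>N_0$. Lemma~\ref{lem:weights} and Minkowski's inequality hence yield $\|H_n\|_{L^s}\le C(M^{-1}+n^{-2})$ for $n>N$. Since $\|g_n\|^2\le4KH_{n-1}+2\|e_n\|^2$, we obtain
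\begin{equation}\label{eq:g}
\|g_n\|_{L^{2s}}^2\le C(M^{-1}+n^{-2})
\end{equation}
for $n>N+1$. By \eqref{eq:bound} this extends to all $n\in\N$.

By \eqref{eq:averages} and Jensen's inequality, each of $\|g_n\|^2$, $\|m_n\|^2$, $\|u_n\|^2$ is at most $\sum_{k=1}^nw^t_{n,k}\|g_k\|^2$, with $t=0$, $\alpha$, $\beta$, respectively. The weights are non-decreasing in $k$, so Chebyshev's sum inequality and Lemma~\ref{lem:weights}\ref{it:slow} give $\sum_{k=1}^nw^t_{n,k}k^{-2}\le\frac1n\sum_{k=1}^nk^{-2}\le C\gamma_n$. The claim now follows from \eqref{eq:g} and Minkowski's inequality.
\end{proof}

\subsection{Total variation bounds for the second moment process}

The next lemma is the source of the term $M^{-1}(1-\beta_2)$ in \eqref{eq:main}.

\begin{lemma}\label{lem:variation}
Assume Setting~\ref{setting}, let $s\in[1,\infty)$, and let $\mu$, $N$, $\lambda_{k,n}$ be as in Lemma~\ref{lem:weights}. Then there exists a constant $C$ such that for all $n>N$, $i\in\{1,\dots,d\}$ it holds that
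\begin{equation}\label{eq:variation}
\biggl\|\sum_{k=N+1}^n\lambda_{k,n}\,|u_{k,i}-u_{k-1,i}|\,|m_{k,i}|\biggr\|_{L^s}\le C(1-\beta+\gamma_n)(M^{-1}+\gamma_n).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:variation}]
Throughout this proof we drop the index $i$, write $\lambda_k=\lambda_{k,n}$, and let $k$ range over $N<k\le n$. Put $B=1-\beta+\gamma_n$, $\sigma=(M^{-1}+\gamma_n)^{1/2}$, and $t_k=\gamma_k/\gamma_n\ge1$. By \eqref{eq:u}, Lemma~\ref{lem:weights}\ref{it:slow}, and Lemma~\ref{lem:moments},
\begin{equation}\label{eq:sizes}
b_k\le CBt_k\qquad\text{and}\qquad\|Y\|_{L^{5s}}\le C\sigma t_k^{1/2}\quad\text{for }Y\in\{g_k,m_k,u_k,u_{k-1}\}.
\end{equation}
Let $S$ be the sum in \eqref{eq:variation}. We interpolate between
\begin{equation*}
\textstyle S_1=\sum_k\lambda_k\bigl|\sqrt{u_k}-\sqrt{u_{k-1}}\bigr|\qquad\text{and}\qquad S_2=\sum_k\lambda_k\,|u_k^2-u_{k-1}^2|\,|m_k|^3.
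\end{equation*}

By \eqref{eq:u} we have $\sqrt{u_k}\ge(1-b_k)^{1/4}\sqrt{u_{k-1}}\ge(1-b_k)\sqrt{u_{k-1}}$. Since $|x|=x+2\max\{-x,0\}$ and $\lambda_{k-1}\le\lambda_k$, it follows that
\begin{equation*}
\lambda_k\bigl|\sqrt{u_k}-\sqrt{u_{k-1}}\bigr|\le\lambda_k\sqrt{u_k}-\lambda_{k-1}\sqrt{u_{k-1}}+2\lambda_kb_k\sqrt{u_{k-1}}.
\end{equation*}
Summing gives $S_1\le\gamma_n\sqrt{u_n}+2\sum_k\lambda_kb_k\sqrt{u_{k-1}}$. In $S_2$ we insert $u_k^2-u_{k-1}^2=b_k(g_k^2-u_{k-1}^2)$. Then \eqref{eq:sizes}, H\"older's inequality, and Lemma~\ref{lem:weights}\ref{it:weights} show that
\begin{equation*}
\textstyle\|S_1\|_{L^s}\le CB\sigma^{1/2}\bigl(1+\sum_k\lambda_kt_k^{5/4}\bigr)\le CB\sigma^{1/2},\qquad\|S_2\|_{L^s}\le CB\sigma^5\sum_k\lambda_kt_k^{7/2}\le CB\sigma^5.
\end{equation*}

For all $x,y\ge0$ we have
\begin{equation*}
|x-y|^3=(\sqrt x-\sqrt y)^2(\sqrt x+\sqrt y)^2|x-y|\le2(\sqrt x-\sqrt y)^2\,|x^2-y^2|.
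\end{equation*}
H\"older's inequality for sums therefore gives $S\le2^{1/3}S_1^{2/3}S_2^{1/3}$. H\"older's inequality for expectations finally gives $\|S\|_{L^s}\le C(B\sigma^{1/2})^{2/3}(B\sigma^5)^{1/3}=CB\sigma^2$, which is \eqref{eq:variation}.
\end{proof}

\subsection{Convergence rates for Adam}

\begin{theorem}\label{thm:general}
Assume Setting~\ref{setting} and let $s\in(0,\infty)$. Then there exists a constant $C$ such that for all $n\in\N$ it holds that
\begin{equation}\label{eq:general}
\|\Theta_n-\vartheta\|_{L^s}\le CM^{-1}(1-\beta)+C\sqrt{\gamma_n}.
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By Jensen's inequality we may assume that $s\ge1$. We use \eqref{eq:bound} and Lemma~\ref{lem:weights}\ref{it:slow} throughout.

\emph{Step 1: Removing the momentum.} Let $Z_k=\Theta_k-\frac\alpha{1-\alpha}a_km_k$ for $k\in\N$, so that $\|Z_k-\Theta_k\|\le C\gamma_k$. Let $k\ge2$. Since $\alpha m_{k-1}=m_k-(1-\alpha)g_k$, we have
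\begin{equation}\label{eq:Z}
Z_k-Z_{k-1}=\frac{\alpha a_{k-1}m_{k-1}-a_km_k}{1-\alpha}=-a_{k-1}g_k-\frac{(a_k-a_{k-1})m_k}{1-\alpha}.
\end{equation}
In particular $\|Z_k-Z_{k-1}\|\le C\gamma_k$. From $k\alpha^{k-1}\le\sum_{j=0}^{k-1}\alpha^j\le(1-\alpha)^{-1}$ we get $\alpha^{k-1}-\alpha^k\le1/k\le C\gamma_k$, and hence $\bigl|\frac{\gamma_k}{1-\alpha^k}-\frac{\gamma_{k-1}}{1-\alpha^{k-1}}\bigr|\le C\gamma_k^2$. As $x\mapsto(\varepsilon+x)^{-1}$ is bounded and Lipschitz on $[0,\infty)$, it follows that
\begin{equation*}
|a_k-a_{k-1}|\le C\gamma_k^2+C\gamma_k|u_k-u_{k-1}|.
\end{equation*}
Moreover, $\|g_k-\nabla f(Z_{k-1})-e_k\|\le K\|\Theta_{k-1}-Z_{k-1}\|\le C\gamma_k$. With $D_k=\sum_{i=1}^d|u_{k,i}-u_{k-1,i}|\,|m_{k,i}|$ we thus obtain from \eqref{eq:Z} that
\begin{equation*}
\bigl\|Z_k-Z_{k-1}+a_{k-1}\bigl(\nabla f(Z_{k-1})+e_k\bigr)\bigr\|\le C\gamma_kD_k+C\gamma_k^2.
\end{equation*}
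We insert this into \eqref{eq:descent} and use \eqref{eq:f}, $a_{k-1}\ge c\gamma_k$, and $f(Z_{k-1})\le C$. This gives a constant $\mu$ such that for all $k\ge2$
\begin{equation}\label{eq:fZ}
f(Z_k)-f(Z_{k-1})\le-2\mu\gamma_kf(Z_{k-1})-\langle\nabla f(Z_{k-1}),a_{k-1}e_k\rangle+C\gamma_kD_k\sqrt{f(Z_{k-1})}+C\gamma_k^2.
\end{equation}

\emph{Step 2: A linear recursion.} Let $N$ and $\lambda_{k,n}$ be as in Lemma~\ref{lem:weights} for this $\mu$. For $n\le N$ the claim follows from \eqref{eq:bound} and $\gamma_n\ge\gamma_N$. So fix $n>N$, let $V_k=\sqrt{f(Z_k)+\gamma_n}$ for $N\le k\le n$, and let
\begin{equation*}
Y_k=-\frac{\langle\nabla f(Z_{k-1}),a_{k-1}e_k\rangle}{2\gamma_kV_{k-1}}\qquad\text{for }N<k\le n.
\end{equation*}
By \eqref{eq:f} we have $|Y_k|\le C$. Since $Z_{k-1}$ and $a_{k-1}$ are $\cF_{k-1}$-measurable, we also have $\E[Y_k\,|\,\cF_{k-1}]=0$. Concavity of the square root and $V_{k-1}\ge\sqrt{\gamma_n}$ show that
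\begin{equation*}
V_k-V_{k-1}\le\frac{f(Z_k)-f(Z_{k-1})}{2V_{k-1}}\qquad\text{and}\qquad\frac{f(Z_{k-1})}{V_{k-1}}=V_{k-1}-\frac{\gamma_n}{V_{k-1}}\ge V_{k-1}-\sqrt{\gamma_n}.
\end{equation*}
Dividing \eqref{eq:fZ} by $2V_{k-1}$ and using $\gamma_k\ge\gamma_n$ therefore yields for $N<k\le n$ that
\begin{equation*}
V_k\le(1-\mu\gamma_k)V_{k-1}+\gamma_k\bigl(Y_k+CD_k+C\sqrt{\gamma_n}\,(\gamma_k/\gamma_n)\bigr).
\end{equation*}
By items \ref{it:weights} and \ref{it:unroll} of Lemma~\ref{lem:weights} and $V_N\le C$ we conclude that
\begin{equation*}
0\le V_n\le Cn^{-2}+\sum_{k=N+1}^n\lambda_{k,n}Y_k+C\sum_{k=N+1}^n\lambda_{k,n}D_k+C\sqrt{\gamma_n}.
\end{equation*}
Since $\sum_{k}\lambda_{k,n}^2\le\gamma_n\sum_k\lambda_{k,n}\le C\gamma_n$, the first sum has $L^s$-norm at most $C\sqrt{\gamma_n}$ by \eqref{eq:azuma}. By Lemma~\ref{lem:variation} the second sum has $L^s$-norm at most $C(1-\beta+\gamma_n)(M^{-1}+\gamma_n)\le CM^{-1}(1-\beta)+C\gamma_n$. Finally, $n^{-2}+\gamma_n\le C\sqrt{\gamma_n}$, and $\|\Theta_n-\vartheta\|\le CV_n+C\gamma_n$ by \eqref{eq:f}. This proves \eqref{eq:general}.
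\end{proof}

It remains to check that the SOPs in Theorem~\ref{thm:main} fit into Setting~\ref{setting}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $f(\theta)=\E[\LL(\theta,X_{1,1})]-\E[\LL(\vartheta,X_{1,1})]$, $G=\nabla_\theta\LL$, and $\kappa=2q$. Then $f\ge0=f(\vartheta)$ and $f-\frac\kappa2\|\cdot\|^2$ is convex. Since $U$ is compact, we may differentiate under the expectation, which gives $\nabla f(\theta)=\E[G(\theta,X_{1,1})]$. By \eqref{eq:loss} the map $G(\cdot,x)$ is $p$-Lipschitz for every $x\in U$, and hence so is $\nabla f$.

For $x,y\in U$ the segment from $y$ to $x$ lies in $U$. The symmetry of second derivatives and \eqref{eq:loss} thus give
\begin{equation*}
\|G(\theta,x)-G(\theta,y)\|\le\|x-y\|\int_0^1\sum_{i=1}^d\|(\nabla_{\theta_i}\nabla_x\LL)(\theta,y+t(x-y))\|\,\mathrm dt\le p\operatorname{diam}(U)(1+\|\theta\|)^r.
\end{equation*}
We put $y=X_{1,1}$, take expectations, and use $1+\|\theta\|\le(1+\|\vartheta\|)(1+\|\theta-\vartheta\|)$. This shows that Setting~\ref{setting} holds with $(\alpha,\beta)=(\beta_1,\beta_2)$ and
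\begin{equation*}
K=\max\bigl\{p,\ p\operatorname{diam}(U)(1+\|\vartheta\|)^r,\ \|\xi-\vartheta\|\bigr\}.
\end{equation*}
Neither $\kappa$ nor $K$ depends on $M$, $\beta_1$, or $\beta_2$. Proposition~\ref{prop:bound} and Theorem~\ref{thm:general} therefore give $\|\Theta_n\|\le\fc$ and \eqref{eq:main}.
\end{proof}

\subsection*{Use of large language models}

The proofs and the text of this article were produced by the language model Claude.

\end{document}
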